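# Matching Bounds on the Variance Saved by Shape Selection and by Independent Noise under Approximate Differential Privacy with Small δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing the shape of the noise can give a differentially private release a smaller variance than the exactly calibrated Gaussian mechanism. This paper determines the relative saving up to absolute constants, for every dimension and every coordinate-wise sensitivity vector $\Delta$. We assume that $\varepsilon>0$ and that $L=\log(\min\{1,\varepsilon\}/\delta)$ is at least a large absolute multiple of $1+\varepsilon$. Put $w_i=\Delta_i^2/\|\Delta\|_2^2$. Over all additive noise with independent coordinates, the best saving in the largest coordinate variance has order $\sum_iw_i\min\{1,Lw_i\}^2$. For the generalized Gaussian mechanism with one shape $p\in[1,\infty]$, it has order $\eta_*^2$, where $\eta_*>0$ solves $\eta^2=\sum_iw_i\min\{1,\eta\log(1+Lw_i)\}$. Shape selection therefore achieves at least a constant times the square of the best saving, and for some sensitivity vectors it achieves no more. Up to iterated logarithms, this quadratic loss also occurs against identically distributed Huber noise.

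## 1. Introduction

Generalized Gaussian noise has density proportional to $\exp(-|x/b|^p)$ and includes the Laplace, Gaussian and uniform mechanisms. Zhang, Ould Haye and Zhao (2026) calibrate it to a sensitivity vector and optimize $p$. In dimensions up to five they observe variance reductions of roughly 5% to 20%, and they find that the Herfindahl–Hirschman index of the vector does not predict them. Their results raise three questions. Which function of the sensitivities governs the saving? How fast does the saving vanish with the dimension? How much more could other noise distributions save?

Earlier analyses of the family are due to Liu (2019) and Ganesh and Zhao (2021). Rinberg et al. (2025) found empirically that $p=2$ is hard to beat under heavy composition. Muthukrishnan and Kalyani (2023) proposed a hybrid of Laplace and Gaussian noise. Gilani et al. (2025) optimized the noise numerically and obtained gains for moderate numbers of queries.

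The closest optimality results are asymptotic. Dong, Su and Zhang (2021) combined a central limit theorem with the Cramér–Rao inequality to show that Gaussian noise is optimal in a class of log-concave laws. Alghamdi et al. (2023) obtained Gaussian optimality for quadratic cost in a limit of many compositions and small sensitivity. Wei, Bienstock and Polychroniadou (2026) treated all additive noise, including dependent noise, under Euclidean sensitivity. They proved optimality as the dimension grows at a fixed privacy level, and left the rate open. We treat independent coordinates under coordinate-wise sensitivity. In this setting we find the order of the saving itself, however small it is, with constants that do not depend on $d$, $\Delta$, $\varepsilon$ or $\delta$.

Under the small-$\delta$ condition of Assumption 2.1, we prove the following.

1. We give matching bounds for arbitrary independent noise, with no smoothness or log-concavity assumed (Theorem 4.1). One generalized Gaussian shape per coordinate attains the optimal order.
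2. We give matching bounds for a single shape, and we bound the distance of the optimal shape from $2$ (Theorem 4.2).
3. We show that a single shape loses at most a square (Corollary 4.3). For balanced vectors both savings have order $\min\{1,L/d\}^2$. One moderately large coordinate is enough to produce the quadratic loss (Proposition 5.1).

The proofs use several classical ideas. These are Cramér's exponential tilting, the normal-scores inequality of Chernoff and Savage (1958) with the short proof of Gastwirth and Wolff (1968), and the density of Huber (1964). Edgeworth and saddle-point expansions were applied to privacy accounting for a given mechanism by Zheng et al. (2020) and Alghamdi et al. (2022).

Section 2 fixes the setting, and Section 3 gives sufficient and necessary conditions on the scale. Section 4 derives the main theorems, Section 5 contains the examples, and Section 6 concludes. The longer proofs are in the appendices. Table 1 lists the recurring symbols.

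**Table 1.** Main notation

| Notation | Meaning |
|---|---|
| $u_i$, $w_i$ | $u_i=\Delta_i/\Vert\Delta\Vert_2$ and $w_i=u_i^2$ |
| $L$, $\ell_i$ | $L=\log(\min\{1,\varepsilon\}/\delta)$ and $\ell_i=\log(1+Lw_i)$ |
| $G$, $\varphi$, $\bar\Phi$ | A standard normal variable, its density and its upper tail |
| $\Psi(t)$ | $\mathbb E(G-t)_+=\varphi(t)-t\bar\Phi(t)$ |
| $\mu_0$, $\tau$ | The largest private Gaussian shift, and $\tau=\varepsilon/\mu_0$ |
| $\eta$ | The shape, written as $\eta=2/p-1\in[-1,1]$ |
| $c$, $C$ | Positive absolute constants, which may change from line to line |
| $\lesssim$, $\asymp$, $O(\cdot)$ | Comparisons up to absolute constants |

## 2. Problem Setup and Improvement Criteria

### 2.1. Coordinate-wise sensitivity and standardized noise

Let $\Delta\in(0,\infty)^d$. A noise vector $Z$ is *feasible* if
$$
\mathbb P(Z+a\in B)\le e^\varepsilon\,\mathbb P(Z\in B)+\delta \tag{2.1}
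$$
for all Borel sets $B$ and all $a$ with $|a_i|\le\Delta_i$. We call $X$ *$\mu$-private* if it satisfies (2.1) for all $a$ with $|a_i|\le\mu u_i$. Thus $\sigma X$ is feasible exactly when $X$ is $\mu$-private with $\mu=\|\Delta\|_2/\sigma$.

Feasibility is preserved by centering, by scaling up a coordinate, and by multiplying the coordinates by independent random signs. The last statement holds because the box is invariant under sign changes and (2.1) is preserved by mixtures. To minimize $\max_i\operatorname{Var}Z_i$ over independent coordinates, we may therefore take $Z=\sigma X$ with $X$ *standardized*: its coordinates are independent and symmetric, with variance one.

### 2.2. The Gaussian benchmark

By Balle and Wang (2018), standard Gaussian noise is $\mu$-private if and only if $\mu\le\mu_0$, where
$$
\delta=\bar\Phi(\tau-\mu_0/2)-e^\varepsilon\bar\Phi(\tau+\mu_0/2),\qquad \tau=\varepsilon/\mu_0. \tag{2.2}
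$$

**Assumption 2.1 (Small $\delta$).** We have $\varepsilon>0$, $\delta>0$ and $L\ge C_0(1+\varepsilon)$, where $C_0$ is a sufficiently large absolute constant.

This assumption holds throughout the paper. Differentiating the right side of (2.2) in $\mu_0$ and integrating gives
$$
\delta=\varepsilon\int_\tau^\infty\varphi\Big(x-\frac{\varepsilon}{2x}\Big)\frac{dx}{x^2}.
$$
If $\tau^2\le1+\varepsilon$, this gives $L\lesssim1+\varepsilon$, which is excluded. Hence the argument of $\varphi$ lies in $[x/2,x]$, and $\tau^2\asymp L$. In particular, $\ell_i\asymp\log(1+\tau^2w_i)$. By the choice of $C_0$, both $1/\tau$ and $\mu_0/\tau=\varepsilon/\tau^2$ are below any prescribed absolute constant.

### 2.3. Improvement criteria

The *improvement* of a feasible $Z$ is
$$
1-\frac{\max_i\operatorname{Var}Z_i}{\|\Delta\|_2^2/\mu_0^2}.
$$
A standardized $\mu$-private vector gives improvement $1-\mu_0^2/\mu^2$.

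Let $I_{\rm ind}$ be the supremum of the improvement over noise with independent coordinates. Let $I_{\rm GG}$ be the supremum over independent, identically distributed generalized Gaussian coordinates with $p\in[1,\infty]$. Then $0\le I_{\rm GG}\le I_{\rm ind}\le1$. Define
$$
A=\sum_iw_i\min\{1,Lw_i\}^2,\qquad D(\eta)=\sum_iw_i\min\{1,|\eta|\ell_i\}.
$$
Since $D(\eta)/\eta$ is positive and nonincreasing for $\eta>0$, the equation $\eta^2=D(\eta)$ has a unique positive root $\eta_*\le1$. It satisfies
$$
\eta_*\ge\sum_iw_i\min\{1,\ell_i\},\qquad D(\eta)\le\eta_*\max\{\eta_*,|\eta|\}. \tag{2.3}
$$

## 3. Sufficient and Necessary Conditions on the Scale

### 3.1. Sufficient conditions

**Lemma 3.1 (Comparison of scores).** *Let the $X_i$ be independent with densities $e^{-U_i}$, where each $U_i$ is finite, even and convex. Suppose that*
$$
\mathbb E\Big((1+\rho)\sum_iu_iU_i'(X_i)-t\Big)_+\le\Psi(t)\qquad\text{whenever }|t-\tau|\le\mu_0/2, \tag{3.1}
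$$
*where $\rho\ge0$. Then $X$ is $(1+\rho)\mu_0$-private.*

*Proof.* Fix a set $B$ and a shift $a$ in the box. Put $P(\lambda)=\mathbb P(X+\lambda a\in B)$ and $t=\tau+\mu_0/2-\lambda\mu_0$ for $\lambda\in[0,1]$. Then
$$
P'(\lambda)=\mathbb E\Big[\mathbf 1_{\{X+\lambda a\in B\}}\sum_ia_iU_i'(X_i)\Big]\le\mu_0tP(\lambda)+\mathbb E\Big(\sum_ia_iU_i'(X_i)-\mu_0t\Big)_+ .
$$
The last term is convex and even in each $a_i$, so (3.1) bounds it by $\mu_0\Psi(t)$. The function $P_0(\lambda)=\bar\Phi(t)$ satisfies $P_0'=\mu_0tP_0+\mu_0\Psi(t)$. Since $\int_0^1\mu_0t\,d\lambda=\varepsilon$, we obtain $P(1)-P_0(1)\le e^\varepsilon(P(0)-P_0(0))$. Now apply (2.2). ∎

**Proposition 3.2 (Feasible scale for nearly Gaussian shapes).** *There are absolute constants $0<\eta_0<\beta<1/2$ with the following property. Let $X$ be standardized, with $X_i$ generalized Gaussian of shape $\eta_i\in[0,\eta_0]$. Put $\Theta=\sum_iw_i\min\{\beta,\eta_i\ell_i\}$. If $\sum_iw_i\eta_i^2\le\beta\Theta$, then $X$ is $(1+c\Theta)\mu_0$-private.*

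*Proof.* See Appendix B.1. ∎

### 3.2. Necessary conditions

The next proposition is a Cramér–Rao inequality for $(\varepsilon,\delta)$-privacy. Its remainder is of fourth order in $\tau u_i$.

**Proposition 3.3 (Arbitrary independent noise).** *There are absolute constants $M\ge1$ and $s_0>0$ with the following property. Let $X$ be standardized and $\mu$-private, and let $\tau u_i\le s_i\le s_0$ for all $i$. Put*
$$
Y_i=\frac{X_i}{1+(Ms_iX_i)^4},\qquad h_i=\mathbb E(Y_i^4-6Y_i^2+3).
$$
*Then*
$$
\mu\Big(1+\sum_iw_i\big(s_i^2|h_i|-Cs_i^4\big)\Big)\le\mu_0. \tag{3.2}
$$

*Proof.* See Appendix B.2. ∎

**Proposition 3.4 (A single nearly Gaussian shape).** *Let $X$ be standardized generalized Gaussian noise with common shape $\eta$, where $|\eta|\le\eta_0$. If $X$ is $\mu$-private and $\mu\ge\mu_0$, then*
$$
1-\mu_0^2/\mu^2+\eta^2\lesssim D(\eta).
$$

*Proof.* See Appendix B.3. ∎

## 4. The Attainable Improvement

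### 4.1. Independent noise

**Theorem 4.1 (Best improvement over independent noise).** *Under Assumption 2.1, for every $d$ and $\Delta$,*
$$
I_{\rm ind}\asymp\sum_iw_i\min\{1,Lw_i\}^2 .
$$
*This order is attained by generalized Gaussian coordinates of equal variance with shapes $\eta_i=\eta_0\min\{1,\ell_i\}$.*

*Proof.* For these shapes, $\Theta\ge\eta_0\sum_iw_i\min\{1,\ell_i\}^2\gtrsim A$ and $\sum_iw_i\eta_i^2\le\eta_0\Theta$. Proposition 3.2 gives $I_{\rm ind}\gtrsim A$.

Conversely, let $X$ be standardized and $\mu$-private. Keep the coordinates with $\tau u_i\le s_0/2$, and let $\Omega$ be the sum of their weights $w_i$. Then $1-\Omega\lesssim A$, so we may assume $\Omega\ge1/2$. The retained vector is $\mu\sqrt\Omega$-private for the unit vector $(u_i/\sqrt\Omega)$. Proposition 3.3 with $s_i=\tau u_i/\sqrt\Omega$ gives $\mu\sqrt\Omega\,(1-CA)\le\mu_0$. Hence $1-\mu_0^2/\mu^2\lesssim A$. ∎

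### 4.2. A single shape

**Theorem 4.2 (Best improvement by shape selection).** *Under Assumption 2.1, the following hold for every $d$ and $\Delta$.*

*(i) We have $I_{\rm GG}\asymp\eta_*^2$, and the shape $p=2/(1+\eta_0\eta_*)$ attains this order.*

*(ii) Every $p\in[1,\infty]$ that performs at least as well as $p=2$ satisfies $|2/p-1|\lesssim\eta_*$.*

*(iii) If $(\sum_iw_i\ell_i)\max_i\ell_i\le1$, then $\eta_*=\sum_iw_i\ell_i$, and every optimal shape satisfies $|2/p-1|\asymp\eta_*$.*

*Proof.* With $\eta_i=\eta_0\eta_*$ we have $\Theta\ge\eta_0D(\eta_*)=\eta_0\eta_*^2$. Proposition 3.2 applies and gives $I_{\rm GG}\gtrsim\eta_*^2$.

Now suppose that shape $\eta$ is $\mu$-private with $\mu\ge\mu_0$. If $|\eta|\le\eta_0$, then Proposition 3.4 and (2.3) give first $|\eta|\lesssim\eta_*$ and then $1-\mu_0^2/\mu^2\lesssim\eta_*^2$.

If $|\eta|>\eta_0$, it suffices to prove $\eta_*\gtrsim1$. With $\alpha=1/p\in[0,1]$,
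$$
\mathbb EX_1^4=\frac{9\,\Gamma(1+5\alpha)\Gamma(1+\alpha)}{5\,\Gamma(1+3\alpha)^2}.
$$
Its logarithmic derivative is $[j(5\alpha)+j(\alpha)-2j(3\alpha)]/\alpha$, where
$$
j(x)=x\frac{\Gamma'(1+x)}{\Gamma(1+x)}=\Gamma'(1)x+\sum_{n\ge1}\frac{x^2}{n(n+x)}.
$$
The function $j$ is strictly convex, so the fourth moment is strictly increasing in $\alpha$. Thus $|\mathbb EX_1^4-3|\gtrsim1$ when $|\eta|>\eta_0$.

Take all $s_i=s$ in Proposition 3.3. The eighth moments are bounded uniformly in $p$, so $h_i\to\mathbb EX_1^4-3$ uniformly as $s\to0$. Fix an absolute $s$ for which $s^2|h_i|-Cs^4\ge c$. The coordinates with $\tau u_i\le s/2$ have total weight $\Omega\ge1-C\eta_*$, by (2.3). Either $\Omega<1/2$, or (3.2) gives $\sqrt\Omega(1+c)\le1$. In both cases $\eta_*\gtrsim1$. This proves (i) and (ii).

In (iii), the value of $\eta_*$ follows by substitution. An optimal shape with $|\eta|\le\eta_0$ satisfies $\eta_*^2\lesssim I_{\rm GG}\lesssim D(\eta)\le|\eta|\eta_*$. If $|\eta|>\eta_0$, then $|\eta|\gtrsim\eta_*$ because $\eta_*\le1$. ∎

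**Corollary 4.3 (A single shape loses at most a square).** *Under Assumption 2.1, $\;c\,I_{\rm ind}^2\le I_{\rm GG}\le I_{\rm ind}$.*

*Proof.* By (2.3), $\eta_*\gtrsim A$. Apply Theorems 4.1 and 4.2. ∎

*Remark 4.4 (The three classical benchmarks).* Zhang, Ould Haye and Zhao compare with the best of $p=1,2,\infty$. Their improvement never exceeds $I_{\rm GG}$. By Theorem 4.2(ii), the two agree whenever $\eta_*$ is below an absolute constant.

## 5. Examples

### 5.1. Spread-out sensitivity vectors

If $Lw_i\le1$ for all $i$, the theorems reduce to
$$
I_{\rm GG}\asymp L^2\frac{\|\Delta\|_4^8}{\|\Delta\|_2^8},\qquad I_{\rm ind}\asymp L^2\frac{\|\Delta\|_6^6}{\|\Delta\|_2^6}.
$$
For $\Delta=(1,\dots,1)$ and every $d$, both quantities have order $\min\{1,L/d\}^2$. Thus independent noise saves a fixed percentage on a balanced query only when $d=O(L)$.

For $\Delta=(\sqrt{d-1},1,\dots,1)$ we have $w_1=1/2$, so $I_{\rm GG}\asymp1$. Its normalized Herfindahl–Hirschman index nevertheless tends to zero, which is the value for a balanced vector.

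### 5.2. One large coordinate

The Huber density with threshold $r$ is proportional to $e^{-U}$, where $U'(x)=\max\{-r,\min\{x,r\}\}$.

**Proposition 5.1 (The quadratic loss occurs).** *Suppose that Assumption 2.1 holds. Let $d\ge L^3+1$ and $\Delta=(\Delta_1,1,\dots,1)$.*

*(i) If $w_1=1/L$, then $I_{\rm ind}\asymp1/L$ and $I_{\rm GG}\asymp1/L^2$.*

*(ii) If $w_1=C_1(\log L)/L$ for a suitable absolute constant $C_1$, then independent, identically distributed Huber noise achieves improvement of order $w_1$, whereas $I_{\rm GG}\asymp(w_1\log\log L)^2$.*

*Proof.* The last $d-1$ coordinates contribute $O(L^{-2})$ to $A$ and to $\sum_iw_i\ell_i$. Theorems 4.1 and 4.2 give (i). In (ii) they give $I_{\rm ind}\asymp w_1$ and the stated order of $I_{\rm GG}$.

Take $r=2\sqrt{\log L}$. The Huber density $f$ satisfies $f\le\varphi$ on $[-r,r]$, and its variance is at most $1+Cre^{-r^2/2}=1+O(r/L^2)$. For $0\le x<r$ its upper tail is at least $\bar\Phi(x)$, so
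$$
\mathbb E(U'(X_i)-x)_+=f(x)-x\,\mathbb P(X_i>x)\le\Psi(x).
$$
The left side vanishes for $x\ge r$. By symmetry, $U'(X_i)$ is dominated by $G$ in the convex order.

For $t\ge\tau/2$ and large $C_1$, we have $u_1U'(X_1)\le ru_1\le w_1t/8$. With $\rho=w_1/4$, the left side of (3.1) is therefore at most
$$
(1+\rho)\sqrt{1-w_1}\;\Psi\Big(t\,\frac{(1+\rho)^{-1}-w_1/8}{\sqrt{1-w_1}}\Big)\le\Psi(t).
$$
By Lemma 3.1, the improvement is at least $1-(1+O(r/L^2))(1+w_1/4)^{-2}\gtrsim w_1$. ∎

## 6. Conclusion

For small $\delta$, the numbers $Lw_i$ determine the order of the saving over Gaussian noise. A change of $p$ affects the whole density, so every small coordinate pays for the benefit to the large ones. Huber noise changes only the tails, which explains its advantage in Proposition 5.1.

The constants, including $C_0$, have not been computed, so the theorems do not certify percentages at particular privacy levels. The best saving for identically distributed noise lies between $I_{\rm GG}$ and $I_{\rm ind}$, and its order for a general $\Delta$ is not determined here. Dependent noise is also outside the scope of these bounds.

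## Appendix A. Estimates for the Generalized Gaussian Family

Let $e^{-U}$ be the generalized Gaussian density with variance one and shape $\eta$, where $|\eta|$ is small. Let $Q$ be the odd increasing map for which $Q(G)$ has this density, and put $S=U'\circ Q$. A dot denotes the derivative in $\eta$ at $0$.

**Lemma A.1 (Quantile estimates).** *For $g>0$,*
$$
\frac{Q(g)}{g^{1+\eta}},\ \frac{S(g)}{g^{1-\eta}}=e^{O(|\eta|(1+\log_+(1/g)))},\qquad \frac{gQ'(g)}{Q(g)},\ \frac{gS'(g)}{S(g)}=e^{O(|\eta|)}.
$$
*The quotients $(Q(g)-g)/\eta$ and $(S(g)-g)/\eta$ are $O(1+g^2)$, and they converge to $\dot Q$ and $\dot S$ in $L^2(\varphi)$.*

*Proof.* Put $\alpha=1/p=(1+\eta)/2$. Then $Q=by^\alpha$ and $S=(p/b)y^{1-\alpha}$. Here $y$ is a quantile of the Gamma$(\alpha)$ law and $b$ is smooth in $\eta$. At $\eta=0$ we have $y=g^2/2$ and $b=\sqrt2$.

Let $z=\log y$ and $m=\Gamma'(\alpha)/\Gamma(\alpha)$. Differentiating the Gamma distribution function gives $\partial_\alpha z=F(\alpha,z)$, where
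$$
F=\int_0^1(m-z-\log r)r^{\alpha-1}e^{y(1-r)}dr=\frac1y\int_0^\infty(\log(y+r)-m)\Big(1+\frac ry\Big)^{\alpha-1}e^{-r}dr.
$$
Use the first form for $y\le1$ and the second for $y\ge1$. They give $|F|\lesssim1+\max\{0,-z\}$ and $|\partial_zF|\lesssim1$. With $z_0=\log(g^2/2)$, Grönwall's inequality yields
$$
z-z_0=O\big(|\eta|(1+\log_+(1/g))\big),\qquad \partial z/\partial z_0=e^{O(|\eta|)}.
$$
Substitution proves the displayed estimates. The last assertion follows from them by dominated convergence. ∎

**Lemma A.2 (Gaussian averages of the score).**

*(i) We have $\dot U''(x)=-2(\log|x|-\mathbb E\log|G|)$. For each $s_1$, the ratio $-\mathbb E\dot S(s+G)/s^3$ is bounded below by a positive constant on $(0,s_1]$.*

*(ii) We have $\mathbb E[GS(G)]-1\asymp\eta^2$.*

*(iii) Let $0<u\le\min\{s,1/2\}$ and $N=s+\sqrt{1-u^2}\,G$. There is a function $k$ with $\mathbb E[Gk(G)]=0$ and $\|k\|_{L^2(\varphi)}\lesssim s^2e^{s^2}$ such that, for all odd $F\in L^2(\varphi)$,*
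$$
\mathbb EF(N)=s\,\mathbb E[(G+k(G))F(G)].
$$

*Proof.* (i) The function $\dot U(x)$ equals $-x^2\log|x|$ plus an even quadratic. The mass and the variance are fixed, so $\mathbb E\dot U(G)=\mathbb E\dot U''(G)=0$. This gives the formula.

Put $H(s)=-\mathbb E\dot U(s+G)$. Differentiating $\mathbb Ee^{sQ(G)}=\int e^{sx-U(x)}dx$ in $\eta$ gives $s\,\mathbb E\dot Q(s+G)=H(s)$. Since $\dot S=\dot U'+\dot Q$,
$$
-\mathbb E\dot S(s+G)=H'(s)-\frac{H(s)}s=\frac1s\int_0^srH''(r)\,dr.
$$
Here $H''(r)=2\mathbb E\log|G+r|-2\mathbb E\log|G|$ is positive for $r>0$. It is asymptotic to $r^2$ at $0$, because $\mathbb E[(G^2-1)\log|G|]=1$.

(ii) The Fisher information $\mathbb ES(G)^2=p^2\Gamma(2-1/p)\Gamma(3/p)/\Gamma(1/p)^2$ is smooth and takes its minimum value $1$ at $p=2$. The upper bound follows by Cauchy–Schwarz. Integration by parts and Jensen's inequality give
$$
\mathbb E[GS(G)]=\mathbb E\frac1{Q'(G)}\ge\frac1{\mathbb E[GQ(G)]}\ge1+\tfrac12\mathbb E(Q(G)-G)^2.
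$$
The last expectation is at least $c\eta^2$, since $H\ne0$ implies $\dot Q\ne0$.

(iii) The density of $N$ relative to $\varphi$ has the Hermite expansion $\sum_n\mathbb E(s+\mathrm iuG)^n\,\mathrm{He}_n/n!$. Let $sk$ be the sum of its odd terms with $n\ge3$. By orthogonality and Minkowski's inequality,
$$
s\|k\|\le\mathbb E\big[(s+u|G|)^3e^{(s+u|G|)^2/2}\big]\lesssim s^3e^{s^2}.\qquad∎
$$

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.2

We choose $\beta$ small and then $\eta_0$ much smaller. Implied constants do not depend on $\beta$.

**Step 1: one coordinate.** For a shape $\eta\in[0,\eta_0]$, define $\tilde S$ by $\tilde S(0)=0$ and $\tilde S'=\max\{S',1-\beta\}$. Put $q(g)=\tilde S(g)-g$. By Lemma A.1,
$$
\int_{-1}^1|q'|\lesssim\eta,\qquad |q'(g)|\lesssim\min\{\beta,\eta\log(2+|g|)\}\quad(|g|\ge1).
$$
For $g$ above an absolute constant, we also have $q'(g)\le-c\min\{\beta,\eta\log g\}$.

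Let $u\in(0,1]$, $x\ge\tau/2$, $s=ux$ and $N=s+\sqrt{1-u^2}\,G$. Put $\theta=\min\{\beta,\eta\log(1+s^2)\}$. We claim that
$$
\mathbb Eq(N)\le s(C\eta^2-c\theta), \tag{B.1}
$$
$$
\mathbb Ee^{\lambda(q(N)-\mathbb Eq(N))}\le e^{C\lambda^2(\eta^2+\theta^2)}\qquad(|\lambda|\le16s). \tag{B.2}
$$

Suppose first that $s>s_1$, where $s_1$ is a large absolute constant. The bounds on $q'$ give $q(g)\le-cs\theta$ for $g\ge s/2$. They also give $|q(g)|\lesssim\eta(1+g^2)$ everywhere, so the event $N<s/2$ contributes $O(\eta)$. This proves (B.1) in that case.

Suppose next that $s\le s_1$, so that $u$ is small. The derivatives $\tilde S'$ and $S'$ agree for $e^{-c\beta/\eta}\le|g|\le e^{c\beta/\eta}$ and differ by at most one elsewhere. Hence $\mathbb E(\tilde S-S)(N)\le s\eta^2$. Lemmas A.1 and A.2(ii), (iii) give, uniformly as $\eta\to0$,
$$
\mathbb ES(N)/s=1+O(\eta^2)+\eta\,\mathbb E\dot S(N)/s+o(\eta)s^2.
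$$
Here we used $\mathbb E[G\dot S(G)]=0$, which follows from Lemma A.2(ii). Gaussian averages of $\dot S$ are smooth in the mean and variance, and odd in the mean. Thus $\mathbb E\dot S(N)=\mathbb E\dot S(s+G)+O(su^2)$. Since $u^2\le4s^2/\tau^2$, Lemma A.2(i) gives (B.1).

For (B.2), the bounds on $q'$ give
$$
|q(N)-q(s)|\le J:=C(\eta+\theta)(1+|G|)+\frac{C\eta G^2}{1+s}.
$$
By symmetrization, the left side of (B.2) is at most $\mathbb E\cosh(2\lambda J)$. The coefficient of $G^2$ in $\lambda J$ is $O(\eta_0)$, so the Gaussian integral gives (B.2).

**Step 2: conditioning on a linear statistic.** Write $X_i=Q_i(G_i)$ with independent standard normal $G_i$. Put
$$
T=\sum_iu_iG_i,\qquad W=\sum_iu_i\tilde S_i(G_i),\qquad m(x)=\mathbb E[W\mid T=x].
$$
The functions $S_i$ and $\tilde S_i$ are odd, and $|S_i|\le|\tilde S_i|$. By conditioning on the $|G_i|$ and using convexity, it suffices to prove (3.1) with $W$ in place of the sum of scores. Fix $t$ as in (3.1).

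Given $T=x$, the variable $G_i$ has mean $u_ix$ and variance $1-u_i^2$. By (B.1) and the hypothesis, $m(x)\le(1-2\rho)x$ for $x\ge\tau/2$. Here $\rho=c\Theta$, and $c$ does not depend on $\beta$.

When the Gaussian component orthogonal to $(u_i)$ is fixed, $W$ increases in $T$ with slope at least $1/2$. Also $m(0)=0$. Hence the solution $x_0$ of $m(x_0)=t/(1+\rho)$ lies in $[(1+\rho)t,2t]$. Let $Z$ be the value of $W-m(x_0)$ at $T=x_0$. It is a centered function of the orthogonal component.

Chen, Dafnis and Paouris (2015, Theorem 1) prove the following. If a Gaussian vector $(N_i)$ has covariance $\Sigma\preceq2\operatorname{diag}\Sigma$, then
$$
\mathbb E\prod_iF_i(N_i)\le\prod_i\big(\mathbb EF_i(N_i)^2\big)^{1/2}
$$
for all measurable $F_i\ge0$. Our conditional covariance satisfies this hypothesis, because its quadratic form is
$$
\sum_{i<j}(u_iy_j-u_jy_i)^2\le2\sum_i(1-u_i^2)y_i^2 .
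$$
With (B.2), we obtain $\mathbb E\cosh(8tZ)\le e^{C\beta\Theta t^2}$.

**Step 3: the comparison.** We have
$$
\mathbb E\big[((1+\rho)W-t)\mathbf 1_{\{T>x_0\}}\big]\le\Psi((1+\rho)t)\le e^{-\rho t^2}\Psi(t),
$$
where the last step uses $-\Psi'(x)\ge x\Psi(x)$.

The integrand differs from $((1+\rho)W-t)_+$ only when $T$ lies between $x_0$ and the point where $W=m(x_0)$. This interval has length at most $2|Z|$, and the difference on it is at most $2|Z|$. The expected difference is therefore at most
$$
4\varphi(x_0)\,\mathbb E[Z^2e^{4t|Z|}]\lesssim e^{-\rho t^2}\frac{\varphi(t)}{t^2}\,\mathbb E[\cosh(8tZ)-1].
$$
Now $\varphi(t)/t^2\lesssim\Psi(t)$, and $1+C(e^y-1)\le e^{Cy}$ for $C\ge1$. Hence
$$
\mathbb E((1+\rho)W-t)_+\le\Psi(t)\exp(-\rho t^2+C\beta\Theta t^2)\le\Psi(t)
$$
for small $\beta$. Lemma 3.1 completes the proof. ∎

### B.2. Proof of Proposition 3.3

We choose $M$ large and then $s_0$ small in terms of $M$. Implied constants do not depend on $M$. Since $|Y_i|\le\min\{|X_i|,1/(Ms_i)\}$, we have $s_i^2|h_i|\le2/M^2$.

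It suffices to treat $\mu_0/2\le\mu\le2\mu_0$. Smaller values satisfy (3.2) trivially. Larger values are impossible once (3.2) excludes $\mu=2\mu_0$.

**Step 1: a test statistic for each coordinate.** Drop the index $i$, and put
$$
R=\frac1{Ms},\qquad \gamma=Ms^2,\qquad \zeta(x)=\frac{x^4}{R^4+x^4},\qquad y(x)=x(1-\zeta(x)),
$$
$$
\psi=y-\gamma\operatorname{sgn}(h)(y^3-3y),\qquad \nu=1-\mathbb EY^2,\qquad b=\frac\nu M+s^2|h|+M^6s^4 .
$$
Thus $Y=y(X)$, $|\psi|\le2|y|\le2R$, $\gamma R^2=1/M$ and $b\le4/M$. The quantity $b$ will bound all errors.

From $\nu\ge\mathbb E[X^2\zeta(X)]$ we obtain $\mathbb EY^6\le R^4\nu$. Splitting at $X^2=M$ gives $\mathbb E\zeta(X)\le b$. We also have $|y'-1|\le5\zeta$ and $\mathbb E[Y(Y^3-3Y)]=h-3\nu$. It follows that
$$
\mathbb E\psi'(X)=1+O(b),\qquad \mathbb E\psi(X)^2=1-\nu-2Ms^2|h|+O(b). \tag{B.3}
$$

**Step 2: shifted cumulants.** Put $\chi=\zeta+\gamma(1+y^2)$, which is bounded by an absolute constant. Direct differentiation, with $R^{-4}\le\gamma$, gives for $|r|\le1$
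$$
\big(|\psi'-1|+|\psi''|+|\psi'''|\big)(x+r)\lesssim\chi(x).
$$
Since $\mathbb EY^4\le3+|h|$, we have
$$
s^2\,\mathbb E[\chi(X)(1+Y^2)]\lesssim b. \tag{B.4}
$$

Let $|r|\le s$, $V=\psi(X+r)$ and $J=\psi'(X+r)-1$. By symmetry, $\mathbb EJ$ and $\operatorname{Var}V$ are even functions of $r$, and $\mathbb E[JV]$ is odd. The second derivatives of the first two functions, and the first derivative of the third, are $O(\mathbb E[\chi(X)(1+Y^2)])$. Hence
$$
\operatorname{Var}V=\mathbb E\psi(X)^2+O(b),\qquad |\mathbb EJ|+s|\mathbb E[JV]|+s^2\mathbb E[|J|V^2]\lesssim b. \tag{B.5}
$$

Write $\kappa_k$ for the $k$-th cumulant. We claim that
$$
s^{k-2}|\kappa_k(V)|\lesssim b\quad(k=3,4,5),\qquad s^4\,\mathbb EV^6\lesssim b. \tag{B.6}
$$
The last bound follows from $\mathbb EY^6\le R^4\nu$. At $r=0$ the odd cumulants vanish, and
$$
\kappa_4(\psi(X))=h-3\nu^2+O(\gamma(1+\mathbb EY^6))=O(b/s^2).
$$
For general $r$, we have $V-r=\psi(X)+O(s\chi(X))$. By multilinearity of cumulants, the shift changes $\kappa_k$ by $O(sR^{k-3}\mathbb E[\chi(X)(1+Y^2)])$. Now (B.4) gives (B.6).

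Tilt the law of $V$ by $e^{\theta V}$, where $|\theta|\le4s$. This factor is bounded above and below, so the sixth derivative of the cumulant generating function is $O(b/s^4)$. By Taylor's formula, (B.6) also holds under the tilt, and the variance changes by $O(b)$.

**Step 3: privacy excludes lattice behaviour.** Let $n=\max\{1,\lfloor1/\varepsilon\rfloor\}$ and $\varepsilon'=\max\{1,\varepsilon\}$. Iterating (2.1) shows that $X$ satisfies it with parameters $(\varepsilon',1/2)$ on the box enlarged $n$ times.

The Hellinger affinity $\int\sqrt{dP\,dP'}$ between $X$ and any such translate is then at least $e^{-\varepsilon'/2}/2$. The affinity is multiplicative over coordinates, and its square is at most $1-\mathrm{TV}^2$. Consequently the numbers
$$
t_i=\sup_{|a|\le n\mu u_i}\mathrm{TV}(X_i,X_i+a)
$$
satisfy $\sum_it_i^2\le3\varepsilon'$.

Put $\bar w=\sum_iw_i^2$. Call $i$ *regular* if $t_i^2\le6\varepsilon'w_i$ and $w_i\le4\bar w$. By Markov's inequality, the regular indices have total weight at least $1/4$.

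For regular $i$ we have $t_i\le\tau u_i\le1/4$. Average the law of $X_i$ over shifts in $[0,n\mu u_i]$. The average is within $t_i$ of the original law in total variation, and its density is at most $t_i/(n\mu u_i)\lesssim\tau$. By Chebyshev's inequality, the law of $X_i$ therefore dominates a measure on $[-2,2]$ with mass $1/2$ and density $O(\tau)$.

On $[-3,3]$ we have $1/2\le\psi'\le2$. So the tilted law of $V_i$ dominates a measure on $[-C,C]$ with mass $c$ and density $O(\tau)$. For any phase $\phi$, consider the $x\in[-C,C]$ for which $\xi x-\phi$ is within $a\min\{|\xi|,1\}$ of $2\pi\mathbb Z$. This set has length $O(a)$. Take $a$ to be a small multiple of $1/\tau$, and integrate $1-\cos(\xi x-\phi)$ over the complement. Under the tilt this gives
$$
1-|\mathbb Ee^{\mathrm i\xi V_i}|^2\gtrsim\tau^{-2}\min\{\xi^2,1\}. \tag{B.7}
$$
Letting $\xi\to0$ shows that the tilted variance is at least $c\tau^{-2}$. Hence the normal law with the same variance also satisfies (B.7).

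**Step 4: a local limit estimate.** Put $\bar b=\sum_iw_ib_i$, $\bar\nu=\sum_iw_i\nu_i$ and $\bar h=\sum_iw_is_i^2|h_i|$. For $\lambda\in[0,1]$, define
$$
V_i=\psi_i(X_i+\lambda\mu u_i),\qquad W_\lambda=\sum_iu_iV_i+(\bar b+\bar\nu/2)^{1/2}G,
$$
where $G$ is independent of $X$. The shifts are at most $s_i$. By (B.3) and (B.5),
$$
v:=\operatorname{Var}W_\lambda=1-\bar\nu/2-2M\bar h+O(\bar b)\in[1/4,2]. \tag{B.8}
$$

Tilt by $e^{zW_\lambda}$, where $0\le z\le4\tau$. By Step 2, the tilted variance is $v+O(\bar b)$. Let $\phi_i$ be the characteristic function of the centered variable $u_iV_i$ under the tilt. Let $\phi_i^0$ be that of the normal law with the same variance. Taylor's formula and (B.6) give
$$
|\phi_i(\xi)-\phi_i^0(\xi)|\lesssim w_ib_i(1+\xi^6). \tag{B.9}
$$

Define
$$
\Xi(\xi)=(\bar b+\bar\nu/2)\xi^2+\sum_i\big(1-\max\{|\phi_i(\xi)|,\phi_i^0(\xi)\}^2\big).
$$
We claim that $\Xi(\xi)\gtrsim|\xi|^{2/3}$ for $|\xi|\ge1$. The inequality $1-\cos x\ge x^2/4-x^6/64$ and (B.6) give
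$$
\Xi(\xi)\ge c\xi^2-C\bar b\,\xi^6/\tau^4 .
$$
This proves the claim when $\bar b\xi^4/\tau^4$ is small. Otherwise $\xi^2/\tau^2\gtrsim\bar b^{-1/2}$. We always have $\bar b\ge\tau^4\sum_iw_i^3\ge\tau^4\bar w^2$. Summing (B.7) over the regular indices then gives
$$
\Xi(\xi)\gtrsim\bar b\xi^2+\tau^{-2}\min\{\xi^2,1/\bar w\}\gtrsim\bar b\xi^2+\bar b^{-1/2}\ge|\xi|^{2/3}.
$$

Consider a product of the added Gaussian factor and one of $\phi_i,\phi_i^0$ for each index, with at most one index omitted. The claim bounds every such product by $Ce^{-c|\xi|^{2/3}}$. Telescope using (B.9), and apply Fourier inversion. The centered tilted density $g$ of $W_\lambda$ satisfies
$$
\sup_x|g(x)-v^{-1/2}\varphi(x/\sqrt v)|\lesssim\bar b. \tag{B.10}
$$
Moreover, the centered tilted density $g_i$ of $W_\lambda-u_iV_i$ is $O(1)$, and so are its first two derivatives.

**Step 5: growth of the rejection probability.** Let $K$ be the cumulant generating function of $W_\lambda$, and let $f_\lambda$ be its untilted density. Take $t=K'(z)$, where $x=z\sqrt v\in[\tau/2,2\tau]$. Since $K''=v+O(\bar b)$ on $[0,4\tau]$, we have $K(z)-zt=-x^2/2+O(\bar b\tau^2)$. Also,
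$$
f_\lambda(t)=e^{K(z)-zt}g(0),\qquad \mathbb P(W_\lambda>t)=e^{K(z)-zt}\int_0^\infty e^{-zy}g(y)\,dy.
$$
By (B.10),
$$
\mathbb P(W_\lambda>t)=\bar\Phi(x)e^{O(\bar b\tau^2)},\qquad \frac{f_\lambda(t)}{\mathbb P(W_\lambda>t)}=\frac{\varphi(x)}{\sqrt v\,\bar\Phi(x)}(1+O(\bar b)).
$$
Because $\bar b$ is small, these thresholds include every $t$ for which $\mathbb P(W_\lambda>t)=\bar\Phi(x_\lambda)$ with $x_\lambda\in[3\tau/4,5\tau/4]$. For such $t$, the first relation gives $x_\lambda=x(1+O(\bar b))$. The second then gives
$$
f_\lambda(t)=v^{-1/2}\varphi(x_\lambda)(1+O(\bar b)). \tag{B.11}
$$

Let $\omega_i(y)$ be the untilted density of $W_\lambda-u_iV_i$ at $t-u_iy$. It is proportional to $e^{zu_iy}g_i(u_i(m_i-y))$, where $m_i$ is the tilted mean of $V_i$. We have $g_i(u_im_i)=g(0)+O(u_i)\gtrsim1$. Thus, for $|y|\le2R_i$,
$$
\omega_i(y)=\omega_i(0)\big(1+\alpha_iy+O(s_i^2y^2)\big),\qquad \alpha_i=O(s_i).
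$$
In particular, $f_\lambda(t)=\mathbb E\omega_i(V_i)\asymp\omega_i(0)$. By (B.5),
$$
\frac{\partial}{\partial\lambda}\mathbb P(W_\lambda>t)=\mu\sum_iw_i\,\mathbb E[(1+J_i)\omega_i(V_i)]=\mu f_\lambda(t)(1+O(\bar b)).
$$
Combine this with (B.8) and (B.11), and recall that $\bar b=\bar\nu/M+\bar h+M^6\sum_iw_is_i^4$. For large $M$ and fixed $t$,
$$
-\frac{dx_\lambda}{d\lambda}\ge\mu\Big(1+\frac{\bar\nu}4+M\bar h-C\bar b\Big)\ge\mu\Big(1+\bar h-CM^6\sum_iw_is_i^4\Big)>0. \tag{B.12}
$$

**Step 6: conclusion.** Choose $t$ so that $x_0=\tau+\mu_0/2$. The event $\{W_\lambda>t\}$ is a fixed randomized test applied to $X+\lambda\mu(u_i)$. Privacy and (2.2) therefore give $x_\lambda\ge\tau-\mu_0/2$ for all $\lambda\in[0,1]$. Hence $x_\lambda$ decreases and stays in the range where (B.12) holds. Integrating, and using $x_0-x_1\le\mu_0$, proves (3.2). ∎

### B.3. Proof of Proposition 3.4

By shrinking the box, we may assume $\mu\le2\mu_0$. Write $X_i=Q(G_i)$ and $T=\sum_iu_iG_i$. Take $a_i=0$ if $|\eta|\ell_i>1$, and $a_i=\mu u_i$ otherwise. The log-likelihood ratio of $X+a$ against $X$ is $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i=U(X_i)-U(X_i-a_i)$.

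Put $\Lambda_0=\mu_0T-\mu_0^2/2$. Privacy, the inequality $e^\Lambda\ge e^{\Lambda_0}(1+\Lambda-\Lambda_0)$ and (2.2) give
$$
\delta\ge\mathbb E\big[(e^\Lambda-e^\varepsilon)\mathbf 1_{\{\Lambda_0>\varepsilon\}}\big]\ge\delta+\mathbb E\big[e^{\Lambda_0}(\Lambda-\Lambda_0)\mathbf 1_{\{\Lambda_0>\varepsilon\}}\big].
$$
Thus $\hat{\mathbb E}(\Lambda-\Lambda_0)\le0$, where $\hat{\mathbb E}$ uses the normalized weight $e^{\Lambda_0}\mathbf 1_{\{\Lambda_0>\varepsilon\}}$. This weight does not change the conditional law given $T$. Under it, $T\ge\tau$, and $T$ is stochastically at most $2\tau+|G|$. In particular, $\hat\tau:=\hat{\mathbb E}T\in[\tau,3\tau]$.

We claim that
$$
\hat{\mathbb E}\Lambda_i\ge w_i\Big(\mu\hat\tau-\frac{\mu^2}2\Big)+\mu\tau w_i\big(c\eta^2-C\min\{1,|\eta|\ell_i\}\big). \tag{B.13}
$$
This is immediate when $a_i=0$. Otherwise put $s=\tau u_i$, and note that $a_i\le s$.

Suppose that $s>1$. For $0\le r\le a_i$ and $n=2+|g|+r$, Lemma A.1 and the formula for $U'$ give
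$$
|U'(Q(g)-r)-(g-r)|\lesssim|\eta|\,n^{1+C|\eta|}\log n.
$$
Since $|\eta|\ell_i\le1$, the $\hat{\mathbb E}$-mean of the right side at $g=G_i$ is $O(|\eta|s\ell_i)$. Integrating over $r$ gives (B.13), because $\ell_i\gtrsim1$.

Suppose that $s\le1$. We use
$$
\Lambda_i=a_iS(G_i)-\int_0^{a_i}(a_i-r)U''(X_i-r)\,dr.
$$
Lemma A.2(ii), (iii), applied conditionally on $T$, gives
$$
\hat{\mathbb E}S(G_i)\ge u_i\hat\tau(1+c\eta^2-C|\eta|s^2).
$$

Under $\hat{\mathbb E}$, the density of $G_i$ and its derivative are $O(e^{-x^2/4})$. By Lemma A.1, the density of $X_i$ differs from that of $G_i$ by $O(|\eta||x|^{-1/4}e^{-|x|})$. Since $U''$ is a constant multiple of $|x|^{p-2}$,
$$
U''(x)=1+\eta\dot U''(x)+O\big(\eta^2(|x|^{-1/4}+|x|)\big).
$$
It follows that
$$
\hat{\mathbb E}U''(X_i-r)=1+\eta\,\hat{\mathbb E}\dot U''(G_i-r)+O(\eta^2)=1+O(|\eta|s^2+\eta^2).
$$
The last step uses $\mathbb E\dot U''(y+\sqrt{1-u_i^2}\,G)=O(y^2+u_i^2)$, which follows from Lemma A.2(i) and evenness in $y$. Since $\mu/\tau$ is small and $s^2\asymp\ell_i$, this proves (B.13).

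Summing (B.13) over $i$ gives
$$
(\mu-\mu_0)\Big(\hat\tau-\frac{\mu+\mu_0}2\Big)+c\mu\tau\eta^2\le C\mu\tau D(\eta).
$$
The second factor on the left is at least $\tau/2$. Dividing by $\mu\tau$ proves the proposition. ∎
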